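# The Cost of Accuracy in Choosing and Guarding Service Centers: Exponents 1/2, 2/3 and 1, Optimal under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator of vaccination centers in an insecure area must decide which centers to open and how to guard them. Mai and Sinha model this as a Stackelberg game against a quantal response adversary, with two regional fairness constraints. We ask how the time needed for a plan with additive error ε must grow with 1/ε, allowing any polynomial factor in the input length. If the adversary's sensitivity to protection is bounded, the exponent of 1/ε is 1/2 without regional caps on security and 1 with them. If the sensitivity is unrestricted, the exponent is 2/3 without fairness constraints, and 1 when the only fairness constraint is that every region receives a center. For the two models without caps we also determine the exponent at every intermediate sensitivity. The algorithms are deterministic and return exactly feasible plans. The matching lower bounds assume the Strong Exponential Time Hypothesis (SETH).

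## 1 Introduction

Where health workers risk attack, the siting of temporary service centers cannot be separated from their protection. Mai and Sinha [11] combine the two decisions in one game, in which the defender selects a set of centers and a continuous coverage vector. They solve it with a mixed integer linear program, a polynomial time heuristic whose guarantee needs a uniqueness condition, and a hybrid of the two.

We ask whether the continuous variables make the discrete selection harder or easier, and what fairness costs in computation. Knapsack is a useful benchmark. It can be approximated in time poly(n)/ε, and under SETH no smaller power of ε⁻¹ is possible [1, 8].

Our *first contribution* shows that center selection without fairness constraints is easier than knapsack. Time ε^(−2/3) times a polynomial in the input length suffices for every rationality parameter. A center whose attack probability responds slowly to protection can absorb rounding errors at second order cost. A center that responds quickly contributes little value, so its value is cheap to discretize. Balancing the two effects gives 2/3.

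Our *second contribution* treats the two fairness constraints of [11]. FVCA requires an open center in each region, and FSA caps the coverage that each region receives.

Our *third contribution* is a family of matching lower bounds. Let Λ be the adversary's sensitivity to protection, defined in Section 2. Under SETH, the optimal exponent of 1/ε is as follows, for fixed rational α ≥ 0.

| Fairness constraints | Λ bounded | Λ ≤ ε^(−α) | Λ unrestricted |
|---|---|---|---|
| None | 1/2 | min{(1+α)/2, 2/3} | 2/3 |
| FVCA | 1/2 | min{(1+α)/2, 1} | 1 |
| FVCA and FSA | 1 | at least 1 | at least 1 |

The two entries marked "at least" are only lower bounds. In summary, we prove:

1. Running times sublinear in 1/ε without security caps, in the ranges shown (Theorem 1).
2. A running time linear in 1/ε for the full model at bounded sensitivity (Theorem 2).
3. The SETH lower bounds, which hold even with one security resource (Theorem 3).

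Proofs of the three preparatory lemmas appear in the appendix.

### 1.1 Related Work

**Security games and assortment pricing.** Yang, Ordóñez and Tambe [15] solve the quantal response game on a fixed target set by binary search and convex optimization. Wang [14] solves joint assortment and pricing when there is no budget on prices. For selection together with a budget, Mai and Sinha [11] obtain error O(1/K) from an integer program with K linear pieces per center. Pham et al. [12] extend this to sums of ratios. Neither integer program comes with a polynomial running time bound.

**Knapsack algorithms.** The closest algorithm we know is that of Bai and Cardonha [5] for cardinality-constrained continuous knapsack with concave piecewise linear utilities. Its running time is linear in 1/ε. We use three standard tools: value rounding [8, 10], fast convolution with a concave function [3, 4], and pairwise rounding [2].

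**Smoothness and lower bounds.** Quadratic error from a linear number of pieces is classical for convex curves [13]. Dey and Xu [6] use smoothness to improve duality gap bounds for separable nonconvex problems. Our curvature can be exponentially large in the input length, so smoothness alone does not give our bounds. Our reductions start from the Subset Sum lower bound of Abboud, Bringmann, Hermelin and Shabtay [1].

## 2 Model and Problem Formulation

**Action spaces.** There are n ≥ 2 candidate centers, partitioned into regions 𝒦₁,…,𝒦_L, and an integer number m of security resources, 1 ≤ m ≤ n. A *plan* is a set S with N_P ≤ |S| ≤ C, where N_P ≥ 1, together with a vector x ∈ [0,1]^S such that Σx_j ≤ m. We call a sum of coverages a *budget*. We study three variants and assume that a feasible plan exists.

- **Basic** has no further constraint.
- **FVCA** requires S to meet every region.
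- **Full** requires FVCA and the FSA caps $\sum_{j\in S\cap\mathcal K_l}x_j\le\beta_l$, where 0 ≤ β_l ≤ n.

**Utilities.** An attack on an open center j gives the defender $U_j(x_j)=l_j^d+w_jx_j$, where $w_j=r^d_j-l^d_j>0$. We scale the defender's payoffs to lie in [0,1]. The adversary has payoffs $r_j^a>l_j^a$ and rationality λ ≥ 0. It attacks j with probability proportional to

$$N_j(x_j)=e^{\lambda r_j^a-a_jx_j},\qquad a_j=\lambda(r_j^a-l_j^a).$$

The *sensitivity* is Λ = max{1, a₁,…,a_n}.

**Stackelberg equilibrium.** The defender maximizes

$$\mathcal F(S,x)=\frac{\sum_{j\in S}N_j(x_j)U_j(x_j)}{\sum_{j\in S}N_j(x_j)}.$$

For 0 < ε < 1, a feasible plan is *ε-optimal* if its value is within ε of the maximum OPT. All input numbers are rationals in binary. We write O\*(t) for t times a polynomial in the input length and log(1/ε). Appendix A explains how to implement the real arithmetic below.

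## 3 Common Transformations

### 3.1 Binary Search

As in [11, 15], we begin with Dinkelbach's transformation [7]. We then normalize it so that errors are not amplified by exponentials in λ.

Fix δ ∈ [0,1] and put φ_j = N_j(U_j − δ). Let p_j be the largest x ∈ [0,1] with φ′_j(x) ≥ 0, or 0 if there is none. Guess a center j₀ and put $Z=N_{j_0}(p_{j_0})$. Require j₀ to be open, and delete every center with N_j(p_j) > Z. Define

$$f_j(x)=\varphi_j(\min\{x,p_j\})/Z.$$

The *core problem* is to maximize $\sum_{j\in S}f_j(x_j)$ over the remaining feasible plans. If p_j = 0, then f_j is constant, and in statements about the core problem we take a_j = 0. Throughout, to guess means to try every possibility and keep the best feasible result.

**Lemma 1.** *Suppose a routine solves the core problem to additive error ε whenever its optimum is nonnegative. Then O(n log(2/ε)) calls yield a 2ε-optimal plan. Each f_j is continuously differentiable, concave and nondecreasing, and satisfies*

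$$f_j\le1,\qquad -f_j'\le a_jf_j\le1,\tag{1}$$

$$f_j'\le 8+2a_j\max\{0,-f_j\}.\tag{2}$$

*If x, x+d ∈ [0,1] and a_j|d| ≤ 1/4, then $1+f_j'(x+d)\ge e^{-1/2}(1+f_j'(x))$ and*

$$f_j(x+d)\ge f_j(x)+f_j'(x)d-2a_j(1+f_j'(x))d^2.\tag{3}$$

Through Section 5, fix an optimal core plan (S\*, x\*) of nonnegative value, called the *reference*. Since f_j ≤ 1, every sum of some of its terms lies in [−n, n].

The KKT conditions for the fixed set S\* give multipliers ν, μ_l ≥ 0 such that, for j ∈ S\* ∩ 𝒦_l,

$$x_j^*<1\ \Rightarrow\ f_j'(x^*_j)\le\nu+\mu_l,\qquad x_j^*>0\ \Rightarrow\ f_j'(x^*_j)\ge\nu+\mu_l .$$

Here μ_l = 0 if the cap is absent or slack. If ν > 0, the total budget is tight and some x\*_j is positive. Hence (2) gives ν ≤ 6nΛ. We call an open center *fractional* if 0 < x\*_j < 1.

### 3.2 Value Tables

The next lemma is standard [3, 4].

**Lemma 2.** *Let g be concave on an interval I, let X and Y be finite sets of reals, and let V: X → ℝ. The maxima of V(t) + g(y−t) over t ∈ X with y−t ∈ I can be found, for all y ∈ Y, in time nearly linear in |X| + |Y|.*

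Our dynamic programs process a list of centers region by region. The *state* of a partial plan records its number of open centers and whether the current region has one. Transitions force j₀ to be open and enforce FVCA when it is required.

**Lemma 3 (value tables).** *Ignore the caps and let Q, η > 0. In time O\*(1 + Q/η) one can list partial plans for every prefix and state, with the following property. For each partial plan whose terms satisfy |f_j(x_j)| ≤ Q, some listed plan has the same prefix and state, no larger budget, and value smaller by at most nη.*

Taking Q = n and η = ε/n solves Basic and FVCA in time O\*(1/ε). We now improve on this benchmark.

## 4 Approximate Equilibrium without Security Caps

**Theorem 1.** *An ε-optimal plan can be computed in time*

$$O^*\big(\min\{\sqrt{\Lambda/\varepsilon},\ \varepsilon^{-2/3}\}\big)\ \text{ for Basic},\qquad O^*\big(\min\{\sqrt{\Lambda/\varepsilon},\ \varepsilon^{-1}\}\big)\ \text{ for FVCA}.$$

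*Proof.* We solve the core problem using a parameter A ∈ [1, 1/ε]. Guess the power of two ρ with ρ ≤ 1+ν < 2ρ. There are O(log(nΛ)) possibilities.

**Splitting the centers.** Call j *stiff* if a_j > ρA and f_j(1) ≥ −2/A, and *soft* otherwise.

Suppose that j ∈ S\*, a_j > ρA and x\*_j < 1. Then (1) gives f_j(x\*_j) ≥ −ν/a_j ≥ −2/A, so j is stiff. Every stiff center also has f_j ≤ 1/a_j ≤ 1/A. Consequently:

- Every open stiff center has |f_j(x\*_j)| ≤ 2/A.
- Every fractional soft center has a_j ≤ ρA.

**Rounding the soft centers.** Put

$$h=1\big/\big\lceil4\rho\sqrt{nA/\varepsilon}\,\big\rceil .$$

Then ρAh ≤ 1/4, and the grid hℤ contains the integers.

Guess a fractional soft center u with the smallest reference coverage. Count it as open and its region as served. If there is no fractional soft center, let u be a dummy with f_u = 0 and x\*_u = 0, which counts toward neither requirement.

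List the other soft centers by region, and let b\*_i be the reference budget of the first i of them. If x\*_u ≤ 1−h, round every b\*_i down to a grid point t_i. Otherwise round every b\*_i up. Give the i-th center coverage $t_i-t_{i-1}$, and adjust u to preserve the total.

The new coverage of a listed center is its old coverage rounded up or down to the grid. In particular, coverages 0 and 1 are unchanged. The direction of rounding keeps x_u in [0,1]. Thus only fractional soft centers move, each by at most h, and the moves sum to zero. All these centers have slope ν, so the linear terms in (3) cancel. The loss is at most

$$n\cdot2\rho A\cdot2\rho\cdot h^2\le\varepsilon/4.$$

**Locating the prefix budgets.** The whole grid is too large when ρ is large. We construct sets E_i ⊂ hℤ of size $O^*(\sqrt{A/\varepsilon})$ that contain t_i. If ρ ≤ 2, take all grid points in [0,n].

Suppose ρ ≥ 4. First include the O(n²) grid points of [0,n] within nh of an integer. This suffices if u is a dummy or x\*_u > 1−h, because every soft coverage is then within h of an integer.

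In the remaining case, Lemma 1 gives

$$f_u'\ge e^{-1/2}\rho-1\ge\rho/4\quad\text{on }[x_u^*,\,x_u^*+h].$$

Build value tables for the listed soft centers with Q = n and η = ρh/(8n). Their size and construction time are $O^*(1/(\rho h))=O^*(\sqrt{A/\varepsilon})$.

Some entry for prefix i has the reference's state, budget b ≤ b\*_i, and value at most ρh/8 below that of the reference prefix. If b ≤ b\*_i − h, substitute this entry into the reference and raise x_u by h. The result is feasible and gains at least ρh/4 − ρh/8 > 0, contradicting optimality.

Hence b and t_i both lie in (b\*_i − h, b\*_i]. It therefore suffices to add to E_i every grid point within h of the budget of an entry for prefix i.

**Combining the two classes.** Run a dynamic program over the listed soft centers, with the i-th prefix budget restricted to E_i. For each state and budget, store a partial plan of maximum value. By Lemma 2 this takes time $O^*(\sqrt{A/\varepsilon})$. The rounded reference is among the plans considered.

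For Basic, build a separate value table for the stiff centers, with Q = 2/A and η = ε/(2n). This takes time O\*(1/(Aε)).

Fix soft and stiff counts that, together with u, meet the cardinality bounds. Let V be the corresponding final soft table. For each stiff entry, with budget b, compute

$$\max_{t\le m-b}\ \big[V(t)+f_u(\min\{1,\,m-b-t\})\big]$$

and add the entry's value. The function x ↦ f_u(min{1,x}) is concave on [0,∞), so one call to Lemma 2 handles all the entries.

Some stiff entry has no larger budget than the stiff part of the reference and loses at most ε/2. Since f_u is nondecreasing, the best combination loses at most 3ε/4. The total time is

$$O^*\big(\sqrt{A/\varepsilon}+1/(A\varepsilon)\big),$$

which is O\*(ε^(−2/3)) for A of order ε^(−1/3).

If Λ ≤ 1/ε, we may instead take A = Λ. There are then no stiff centers, so the second term disappears and the soft dynamic program can enforce FVCA. This gives $O^*(\sqrt{\Lambda/\varepsilon})$ for both variants. Lemma 3 supplies the remaining O\*(1/ε) bound. ∎

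## 5 Approximate Equilibrium with Security Caps

A region that exhausts its cap has budget β_l, which need not lie on the grid. Such a region behaves like an indivisible knapsack item. Directly merging regional tables of size 1/ε would take quadratic time. We avoid this by showing that most regional budgets are relevant for only a few values of the multiplier ν.

**Theorem 2.** *An ε-optimal plan for Full can be computed in time O\*(Λ⁴/ε).*

*Proof.* Put

$$M=14n\Lambda^2,\qquad h=1/\lceil4nM/\sqrt\varepsilon\,\rceil,\qquad H=2nh.$$

Then ν ≤ M, MH ≤ 1/2, H ≤ 1/(4Λ), and 16n²Mh² ≤ ε.

**Regional values.** For c ≥ 1 and 0 ≤ y ≤ β_l, let $R_{l,c}(y)$ be the best value obtainable from c centers of region l with budget at most y. The centers must include j₀ if it lies in that region.

Build each region's value table with Q = 2n and η = Mh²/n. Let $\tilde R_{l,c}(y)$ be the value of its best entry with count c and budget at most y. If $R_{l,c}(y)\ge-n-1$, every term of a maximizer is at least −2n, so

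$$R_{l,c}(y)-Mh^2\le\tilde R_{l,c}(y)\le R_{l,c}(y).$$

We omit c when it is the reference count. Let y\*_l and v\*_l be the reference budget and value in region l.

The *anchors* of region l are β_l and the integers in [0, β_l]. Call l *loose* if y\*_l is not an anchor. In that case let I_l be the closed interval between the two neighboring anchors. We claim that, for y = y\*_l + d ∈ I_l with |d| ≤ H,

$$R_l(y)\ge v_l^*+\nu d-Md^2,\qquad \tilde R_l(y)\ge v_l^*+\nu d-Md^2-Mh^2.\tag{4}$$

The cap of a loose region is slack, so its fractional centers have slope ν. Setting them all to 0, or all to 1, gives integer budgets on either side of y\*_l. We can therefore reach y by moving them in a common direction within [0,1]. The moves sum to d, and their squares sum to at most d². Now (3) gives the first inequality. Its right side is at least −n−1, which gives the second. For regions that are not loose, (4) holds with d = 0.

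An *option* for region l is a pair (c,y), where y is either β_l or a point of hℤ ∩ [0, β_l]. Its value is $\tilde R_{l,c}(y)$. Discard options of value below −n−2, which are not used below. An option is *near* if y is within 2H of an anchor, and *far* otherwise. There are polynomially many near options and O\*(1/h) options in all. We run the procedures for both of the following cases.

**Case 1: every y\*_l is within H of an anchor.** While two regions have budgets that are neither grid points nor their caps, transfer budget between them until one reaches such a point. At the end, all regions except at most one, l₀, use near options. Each budget has moved by at most h and, if it moved, remains in I_l. The moves sum to zero, so (4) bounds the loss by 2nMh² ≤ ε/2.

Guess l₀, and round the values of near options down to multiples of ε/(2n). By dynamic programming over the other regions, find the least budget for each total count and rounded value. Give l₀ the remaining budget, up to its cap, and its best admissible count. This takes time O\*(1/ε) and loses at most another ε/2.

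**Case 2: some region l₀ has reference budget farther than H from all its anchors.** Guess l₀. Label each far option by

$$\sigma(l,c,y)=\big(\tilde R_{l,c}(y+h)-\tilde R_{l,c}(y)\big)/h.$$

For each $\tilde\nu\in\{0,Mh,2Mh,\dots,M\}$, perform these steps.

1. Admit all near options, and the far options with $|\sigma-\tilde\nu|\le4Mh$.
2. Choose one admitted option for each l ≠ l₀ by dynamic programming. Index the table by the total count and Σ⌊y_l/h⌋. In each entry maximize $V-\tilde\nu Y$, where V and Y are the total value and budget of the options.
3. Complete each entry with Y ≤ m by giving l₀ the budget $\min\{\beta_{l_0},m-Y\}$ and its best admissible count.

Each far option is admitted at most nine times. There are thus O\*(1/h) admissions over all $\tilde\nu$, each costing O\*(1/h). The total time is O\*(h⁻²) = O\*(Λ⁴/ε).

For correctness, round y\*_l down to a grid point ŷ_l in each loose region l ≠ l₀. In the regions that are not loose, put ŷ_l = y\*_l.

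If ŷ_l is far, then l is loose and both ŷ_l and ŷ_l + h lie in I_l. Write either point as y\*_l + d, where |d| ≤ h. Optimality of the reference gives

$$R_l(y_l^*+d)+R_{l_0}(y_{l_0}^*-d)\le v_l^*+v_{l_0}^* .$$

Applying (4) to both regions yields

$$-2Mh^2\le\tilde R_l(y_l^*+d)-v_l^*-\nu d\le Mh^2 .$$

The label of ŷ_l is therefore within 3Mh of ν. Hence all the options ŷ_l are admitted when $\tilde\nu$ is the guess nearest to ν.

Let $(\hat Y,\hat V)$ be the totals of these options, and let (Y\*, V\*) be the reference totals outside l₀. By (4),

$$\hat V\ge V^*+\nu(\hat Y-Y^*)-2nMh^2.$$

The table entry (Y,V) with the same index has $|Y-\hat Y|\le nh$, and so

$$V\ge\hat V+\tilde\nu(Y-\hat Y)\ge V^*+\nu(Y-Y^*)-3nMh^2.$$

Since |Y − Y\*| ≤ H, the budget $y^*_{l_0}+Y^*-Y$ lies in $I_{l_0}$. It is also at most m − Y. By (4), step 3 adds value at least

$$v_{l_0}^*+\nu(Y^*-Y)-(4n^2+1)Mh^2.$$

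The linear terms cancel, and the total loss is at most (4n² + 3n + 1)Mh² ≤ ε. ∎

## 6 Matching Lower Bounds

SETH [9] asserts that for every γ > 0 there is a q such that q-SAT on N variables cannot be solved in time $O(2^{(1-\gamma)N})$. We use the following theorem of [1].

> Under SETH, for every γ > 0 there is a κ > 0 such that Subset Sum with k integers and target T cannot be solved in time $O(T^{1-\gamma}2^{\kappa k})$.

**Theorem 3.** *Assume SETH, and fix a rational α ≥ 0 and any γ > 0. On inputs with m = 1 and Λ ≤ ε^(−α), no algorithm computes an ε-optimal plan in time $O^*(\varepsilon^{-\omega+\gamma})$, where*

$$\omega=\min\{\tfrac{1+\alpha}2,\tfrac23\}\ \text{ for Basic},\qquad \omega=\min\{\tfrac{1+\alpha}2,1\}\ \text{ for FVCA},\qquad \omega=1\ \text{ for Full}.$$

*Proof.* Take a Subset Sum instance s₁,…,s_k ∈ {0,…,T} with k ≥ 8, and append k zeros. Put

$$W=(k+1)T,\qquad g=\frac1{kW+T},\qquad z_j=g(W+s_j)\quad(1\le j\le2k).$$

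Then 1/(k+1) ≤ z_j ≤ 2/k. A subset of the z_j sums to 1 exactly when it has k elements whose s_j sum to T. Such a subset exists in a yes-instance. In a no-instance, every subset sum differs from 1 by at least g.

**Two types of center.** Each center will have a *target* coverage and a line of slope ν, where ν > 0 is common to the whole instance. Its *deficit* D(x) is the height of the line minus N(x)U(x). The deficit will be nonnegative and vanish at the target.

An *item* has a target z, a value v ≥ 0 and a sensitivity a ≥ 1. Its line is v + ν(x−z), and

$$N(x)=(\nu+av)e^{-a(x-z)},\qquad U(x)=x-z+\frac v{\nu+av}.$$

With t = a(x−z),

$$D=v\big(1-(1+t)e^{-t}\big)+\frac\nu a\,t(1-e^{-t})\ \ge\ \frac v4\min\{t^2,1\}+\frac\nu{2a}\min\{t^2,|t|\}.\tag{5}$$

For t ≤ 1, divide the two functions of t by t². The quotients are $\int_0^1ue^{-ut}du$ and $\int_0^1e^{-ut}du$. Both decrease in t, and at t = 1 they exceed 1/4 and 1/2 respectively. For t ≥ 1, use the monotonicity of 1 − (1+t)e^(−t) and 1 − e^(−t).

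For t ≤ −2, both functions of t in D are at least e^(−t). For t ≥ −2, we have e^(−t) < 8. Hence

$$N\le aD+8(\nu+av).\tag{6}$$

A *ballast* center has target 0 and a nonzero value v ≥ −ν/4. Its line is v + νx, and

$$N(x)=|v|e^{-x},\qquad U(x)=x+\operatorname{sign}v.$$

The derivative of NU on [0,1] is at most ν/2, so D(x) ≥ νx/2.

**The three instances.** All have m = 1.

*Basic.* Let ν = 1/a and B = 4k, and require exactly B open centers. Create B ballast centers of value −ν/B. For each j, create an item with target z_j and value ν(z_j − 1/B) ≥ ν/B. Every center has the line ν(x − 1/B).

*FVCA.* Let ν = 1, N_P = 1 and C = n. Region j contains an item with target z_j and value 0, and a ballast center of value −z_j. Both have the line x − z_j. A last region contains one ballast center of value Σz_j − 1 ∈ (0,3].

*Full.* Use the FVCA instance with a = 1. Give region j the cap z_j, and give the last region the cap 1. Double the function N of each item, keeping its line. At a feasible coverage, d = x − z_j ≤ 0, so the item's deficit is d − 2de^(−d) ≥ |d|.

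**The gap.** In each instance, the lines of a feasible plan sum to at most ν(Σx_j − 1). Therefore

$$\Delta:=-\sum_{j\in S}N_jU_j\ \ge\ \nu\Big(1-\sum_{j\in S}x_j\Big)+\sum_{j\in S}D_j\ \ge\ 0.\tag{7}$$

In a yes-instance, open the items of a solution at their targets. Add unguarded ballast to reach B centers in Basic, or one center per region otherwise. This plan has value 0.

In a no-instance, the targets of the open centers sum to a number at distance at least g from 1. So either the unused budget or some center's distance from its target is at least g/(n+1). Write ≳ for an inequality up to a factor polynomial in k. Since g ≳ 1/T, the deficit bounds and (7) give

$$\Delta\gtrsim\min\Big\{\frac a{T^2},\frac1{aT}\Big\}\ \text{(Basic)},\qquad \Delta\gtrsim\min\Big\{\frac a{T^2},\frac1T\Big\}\ \text{(FVCA)},\qquad \Delta\gtrsim\frac1T\ \text{(Full)}.$$

Ballast centers and doubled items have N ≤ 8, and the other items have ν + av ≤ 2. Thus (6) and (7) give ΣN_j ≤ aΔ + 16n, and

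$$-\mathcal F\ge\frac{\Delta}{a\Delta+16n}\ge\min\Big\{\frac1{2a},\frac\Delta{32n}\Big\}.$$

The optimal values of yes-instances and no-instances are therefore separated by a gap Γ, where:

- Γ ≳ a/T² for Basic, if a ≤ √T.
- Γ ≳ a/T² for FVCA, if a ≤ T.
- Γ ≳ 1/T for Full.

**Rational data.** All utilities U lie in [−1,2], so rescaling them to [0,1] divides Γ by 3. Take λ = 1. Let r^a be a rational within τ of log N(0), and let l^a be r^a − a for items and r^a − 1 for ballast. Every attack probability changes by a factor between e^(−2τ) and e^(2τ), so every plan's value changes by O(τ). If τ and ε are small constant multiples of Γ, evaluating an ε-optimal plan decides the Subset Sum instance. The construction takes time polynomial in k and log T.

**The exponents.** Lowering α shrinks the class of inputs. We may thus assume α ≤ 1/3 for Basic and α ≤ 1 for FVCA. Take

$$a=\lfloor T^{2\alpha/(1+\alpha)}\rfloor,\qquad \varepsilon=\frac a{T^2P(k)}$$

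for a sufficiently large fixed polynomial P. Then a is in the required range, Λ = a ≤ ε^(−α), and $\varepsilon^{-(1+\alpha)/2}\le T\operatorname{poly}(k)$. For Full, Λ = 1 and we take ε = 1/(T·P(k)).

In each case, a faster algorithm would solve Subset Sum in time $T^{1-\gamma'}\operatorname{poly}(k)$ for some γ′ > 0. This contradicts [1]. ∎

The same polynomial time reductions show, without SETH, that all three variants are NP-hard when ε is given in binary.

## 7 Conclusion

Under SETH, continuous coverage makes center selection without fairness constraints strictly easier to approximate than knapsack, for every rationality parameter. Regional security caps remove this advantage even at bounded sensitivity. Requiring a center in each region removes it only when the sensitivity reaches about 1/ε.

We have not determined the exponent for the full model when Λ grows polynomially with 1/ε. We have also not optimized the polynomial factors in n, and we make no claim about practical speed relative to the heuristic of [11].

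## Appendix A: Finite Precision

The thresholds δ and peaks p_j are rational, and testing N_j(p_j) ≤ Z compares rational exponents. No plan used in the analysis has a term below −3n. We may therefore restrict each f_j to a possibly empty interval that contains {f_j ≥ −3n} and on which f_j ≥ −4n. On that interval it can be evaluated to error τ in time polynomial in the input length and log(1/τ). By (2), its slope there is O(nΛ).

In Lemma 2, errors of size τ cost at most 2τ per level of recursion. Admissibility is decided exactly.

In Lemma 3, omit the levels within about η of f_j(1). This increases the loss by a constant factor, which we offset by decreasing η. On the remaining levels the convex function c_j is O(1/η)-Lipschitz, so bisection approximates it to the required precision. Afterwards, lower each stored plan's budget by the accumulated error, stopping at zero. This restores the guarantee of no larger budget, and by (2) the cost in value is negligible.

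For stiffness, it suffices to accept when f_j(1) ≥ −2/A, reject when f_j(1) < −3/A, and use Q = 3/A. The label test in Theorem 2 has slack Mh/2, and the binary search test can be given slack ε.

Thus τ = (ε/(nΛ))^c suffices for an absolute constant c. All numbers have polynomially many bits, and the feasibility of the rational output is checked exactly.

## Appendix B: Missing Proofs

### B.1 Proof of Lemma 1

We have φ′_j = N_j(w_j − a_j(U_j − δ)), and the second factor is nonincreasing. So φ_j increases up to p_j and decreases afterwards.

Suppose δ ≤ OPT. An optimal plan has Σφ_j ≥ 0, and truncating its coverages at p_j preserves this. Let j₀ be its open center with the largest N_j(p_j). For this guess the core optimum is nonnegative. The routine's output, after truncation, has Σφ_j ≥ −εZ. Its denominator is at least Z because j₀ is open. Hence it has ℱ ≥ δ − ε.

If no guess yields such a plan, then δ > OPT. Bisection to width ε therefore gives a 2ε-optimal plan.

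For the inequalities, drop the index and write N for N_j/Z. The case p = 0 is immediate. If p > 0, then on [0,p],

$$f'=Nw-af\ge0,\qquad f''=-a(f'+Nw)\le0.$$

Since N(p) ≤ 1, we get f ≤ f(p) ≤ 1 and af ≤ af(p) ≤ N(p)w ≤ 1. Also af ≥ −f′. If p < 1, then f′(p) = 0, so the constant extension is continuously differentiable and satisfies the same bounds. This proves (1).

For (2), it suffices to consider x ≤ p. If a(p−x) ≤ 2, then Nw ≤ e² < 8. Otherwise a(U(p) − δ) ≤ w gives

$$a(\delta-U(x))=aw(p-x)-a(U(p)-\delta)\ge w,$$

and so Nw ≤ −af. In both cases (2) follows from f′ = Nw − af.

Finally, Nw = f′ + af ≤ f′ + 1 on [0,p]. Hence −f″ ≤ 2a(1+f′) everywhere except possibly at p, and log(1+f′) is 2a-Lipschitz. This gives the slope comparison. It also gives −f″ ≤ 4a(1+f′(x)) between x and x+d, and integrating twice proves (3). ∎

### B.2 Proof of Lemma 2

Sort X and Y, and discard each y that has no admissible t. Find a best t̂ for the median y.

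Suppose that y′ > y, that t < t̂, and that t is admissible for y′. The numbers y − t and y′ − t̂ lie between y − t̂ and y′ − t, so they belong to I. Concavity gives

$$g(y-t)+g(y'-\hat t)\ge g(y-\hat t)+g(y'-t).$$

Thus t̂ is at least as good as t for y′. Symmetrically, no t > t̂ is needed for y′ < y. Recurse on the two halves. There are logarithmically many levels, and each takes O(|X| + |Y|) evaluations. ∎

### B.3 Proof of Lemma 3

For v ≤ f_j(1), put c_j(v) = min{x ∈ [0,1] : f_j(x) ≥ v}. This function is convex because f_j is concave.

Let each open center choose an integer level i_j with |i_j| ≤ Q/η + 3 and i_jη ≤ f_j(1), at cost c_j(i_jη). For each prefix, state and sum of levels, store a choice of least total cost. There are O(n(1 + Q/η)) possible sums, and each transition is an application of Lemma 2 with signs reversed.

Given a partial plan as in the statement, take i_j = ⌊f_j(x_j)/η⌋. These levels cost no more than its budget. The stored entry with the same sum of levels has value at least ηΣi_j, which is at most nη below the value of that plan. ∎
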